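# Adaptive Linear Quadratic Control with a Frozen Misspecified Basis: Local Regret Bounds and When the Linear Term Can Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Rantzer and Matni study certainty equivalent control with a model confined to the span of $d$ pre-trained matrices. If the span misses the true dynamics by $\delta$, their regret bounds contain a term linear in the horizon $T$, at best $\delta^2T$. They argue that only adapting the basis can remove it. We show that this depends on how the weights are chosen.

We consider $n$ states, $m$ inputs and Gaussian noise. The true system and the deployed models lie near a known nominal model with invertible state matrix. If the weights are chosen before the current state is seen and $d<mn$, then $\delta^2T$ is necessary.

Now let the weights depend on the current state and on an auxiliary, unconstrained estimate. For almost every basis and nominal model, the regret is then $O(\sqrt T)$ once $d\ge m+n-1$, although the basis never changes. For $m\le d\le m+n-2$ it is $O(\sqrt T+\delta^{(d-m+5)/2}T)$. This exponent is optimal on a nonempty open set of instances, and almost everywhere when $d(d+3)/2\le n$. The least $d$ that removes the linear term on a set of positive measure has order $m+\sqrt n$. If the deployed model may move only in proportion to the nominal error, the least possible $d$ is the answer to Hopf's problem on nonsingular bilinear maps.

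## 1 Introduction

A pre-trained model is often deployed as a fixed component, with a few weights left open for adaptation. Lee et al. (2024a) study this arrangement for the system

$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$

Their learner fits the weights of $d$ given basis matrices and applies the linear quadratic regulator (LQR) of the fitted model. At misspecification level $\delta$, they prove regret of order $\sqrt T\log T+\sqrt\delta\,T$. Under persistent excitation this improves to $\log^2T+\delta^2T$. They regard a linear term as inevitable for a fixed basis, since no choice of weights recovers the dynamics.

Low regret asks for less than recovering the dynamics. A model has $n(n+m)$ entries and its gain has $mn$, but the plant receives only $m$ numbers at each step. A sequence of wrong models can therefore produce the right inputs. We ask how many weights this takes, and how much is lost with fewer.

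### 1.1 Related Work

**Nonasymptotic adaptive LQR.** For fully unknown dynamics the optimal regret has order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Correct structural knowledge can make it polylogarithmic (Cassel et al., 2020; Vignola et al., 2026). Liu (2026) characterizes when a correctly specified affine family permits logarithmic local minimax regret. In these works the learner's model class contains the truth.

**Misspecified representations.** The closest work is Lee et al. (2024a). Lee et al. (2024b) remove the linear term by updating the basis with data from several systems. We know of no earlier bound for a fixed basis that improves on $\delta^2T$, and no lower bound that covers arbitrary rules for choosing its weights.

**Optimal inputs from inexact models.** Gros and Zanon (2020) show that predictive control with a wrong model can be made optimal by changing its cost. Our cost is fixed. Solving a Riccati equation for a state-dependent model is the method of Cloutier et al. (1996), where the model is an exact factorization of known nonlinear dynamics.

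**Tools.** Our proofs use a penalization argument in the style of Borwein and Preiss (1987), and an index condition for second-order openness due to Agrachev (Agrachev and Sachkov, 2004, Chapter 20). Our memory bound is a packing argument, analogous to the communication bound of Han et al. (2026).

### 1.2 Contributions

For every basis, we determine the best coefficient of $T$ up to a constant factor and give one algorithm that attains it (Theorem 1). We then evaluate this coefficient. The table assumes the local Gaussian setting of Section 2 and an invertible nominal state matrix. An instance is a basis together with a nominal model.

| Weights | Basis size | Coefficient of $T$ | Instances |
|---|---|---|---|
| chosen before $x_t$ is seen | $d<mn$ | $\gtrsim\delta^2$ | all |
| state-dependent | $d<m$ | $\asymp\delta^2$ | all |
| state-dependent | $m\le d\le m+n-2$ | $\lesssim\delta^{(d-m+5)/2}$ | almost all |
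| state-dependent | $m\le d\le m+n-2$ | $\gtrsim\delta^{(d-m+5)/2}$ | an open set; almost all if $d(d+3)/2\le n$ |
| state-dependent | $d\ge3(m-1)+2\lceil\sqrt n\rceil$ | $0$ | an open set |
| state-dependent | $d\ge m+n-1$ | $0$ | almost all |

The basis constrains the model from which the controller is synthesized. It does not constrain the learner's memory: our algorithm keeps an unconstrained estimate, which it uses only to select weights. Theorem 2(c) shows that memory on the scale of a full gain matrix is necessary.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. Distances between matrices use the Frobenius norm $\|\cdot\|_F$. The unit ball of $\mathbb R^n$ is $\mathbb B$, and $\Sigma=S^{n-1}\times S^{m-1}$. Positive constants $c,C$ may change between lines. They may depend on the instance and the cost, but never on $T$ or $\delta$.

## 2 Problem Formulation

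### 2.1 System model

In (1), $x_1=0$ and the $w_t$ are independent $\mathcal N(0,I)$ vectors. We write systems as $\Theta=[A\ B]$.

An *instance* consists of a $d$-dimensional space $\mathcal V\subset\mathbb R^{n\times(n+m)}$, spanned by the pre-trained basis, and a nonzero stabilizable nominal model $\Theta^0=[A^0\ B^0]\in\mathcal V$. We describe it by a basis $(V_1,\dots,V_d)$ of $\mathcal V$ with $V_1=\Theta^0$. The terms "open" and "almost every" refer to these tuples.

The true system lies in

$$\mathcal C(\rho,\delta)=\{\Theta:\ \|\Theta-\Theta^0\|_F\le\rho,\ \operatorname{dist}(\Theta,\mathcal V)\le\delta\|\Theta\|_F\}.$$

The second condition says exactly that $\Theta$ belongs to a $d$-dimensional space within subspace distance $\delta$ of $\mathcal V$. This is the notion of misspecification in Lee et al. (2024a).

### 2.2 Learning objective

The stage cost is $c_t=x_t^\top Qx_t+\|u_t\|^2$, with $Q\succeq I$. Let $\mathcal S$ be the open set of stabilizable systems. For $\Theta\in\mathcal S$, let $P(\Theta)$ be the stabilizing Riccati solution, and let

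$$K(\Theta)=-(I+B^\top PB)^{-1}B^\top PA.$$

Put $K^\star=K(\Theta^\star)$ and $K^0=K(\Theta^0)$. The regret is

$$\mathbf R_T=\sum_{t=1}^Tc_t-T\operatorname{tr}P(\Theta^\star).$$

**Definition.** A *frozen policy* observes $x_t$ and chooses $\Theta_t\in\mathcal V\cap\mathcal S$ and $\sigma_t\ge0$, using the history and private randomness. It then plays

$$u_t=K(\Theta_t)x_t+\sigma_tg_t,$$

where $g_t\sim\mathcal N(0,I)$ is drawn afresh. The policy has *radius $r$* if $\Theta_t$ always lies in

$$\mathcal M_r=\{\Theta\in\mathcal V:\|\Theta-\Theta^0\|_F\le r\}.$$

It is *lagged* if, outside a fixed set of at most $T/2$ times, $\Theta_t$ is chosen before $x_t$ is observed.

Apart from its emergency fallback, the algorithm of Lee et al. (2024a) is a lagged frozen policy. A small radius expresses that the deployed model should remain approximately correct.

Fix $0<r_0\le\|\Theta^0\|_F/2$ so small that the closed $r_0$-ball around $\Theta^0$ lies in $\mathcal S$ and, for some norm $|\cdot|$ and some $\gamma<1$,

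$$|(A+BK(\Theta'))x|\le\gamma|x|\quad\text{for all }[A\ B],\ \Theta'\text{ in that ball}. \tag{2}$$

This is possible by continuity. For $r,\rho\le r_0$, define

$$\mathfrak R_T(\delta)=\inf_{\text{frozen, radius }r}\ \sup_{\Theta^\star\in\mathcal C(\rho,\delta)}\mathbb E\mathbf R_T.$$

We say that a bound holds *locally* if it holds for every sufficiently small $r$, then every sufficiently small $\rho$, then all sufficiently small $\delta$ and all $T$. Its constants may depend on $r$ and $\rho$.

### 2.3 Algorithm description

**Algorithm 1: certainty equivalent control with state-dependent weights.** Set $\tilde\Theta_1=\Theta^0$. For $k=1,2,\dots$, put $\tau=2^{k-1}$ and $\sigma=\tau^{-1/4}$, and do the following.

1. For $\tau\le t<2\tau$, choose
$$\Theta_t\in\arg\min_{\Theta\in\mathcal M_r}\|(K(\Theta)-K(\tilde\Theta_k))x_t\|$$
and play $u_t=K(\Theta_t)x_t+\sigma g_t$.
2. With $z_t=(x_t,u_t)$ and $\phi_t=(x_t,g_t/\sigma)$, set
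$$\tilde\Theta_{k+1}\in\arg\min_{\|\Theta-\Theta^0\|_F\le r_0}\Big\|\sum_{t=\tau}^{2\tau-1}(x_{t+1}-\Theta z_t)\phi_t^\top\Big\|_F.$$

Ties are broken measurably. Step 2 is an instrumental variable estimate. The algorithm needs neither $T$ nor $\delta$. Step 1 may be nonconvex, and we make no claim about its running time.

## 3 Regret Bounds

The relevant quantity is the distance from the optimal input to the inputs that the basis can generate:

$$\Delta(x)=\min_{\Theta\in\mathcal M_r}\|(K(\Theta)-K^\star)x\|,\qquad F_r(\Theta^\star)=\int_{\mathbb B}\Delta(x)^2\,dx.$$

**Theorem 1.** For every instance there are $c,C>0$ such that the following holds for all $r\le r_0$, all $\|\Theta^\star-\Theta^0\|_F\le r_0$ and all $T$. Every frozen policy of radius $r$, even one that knows $\Theta^\star$, satisfies

$$\mathbb E\mathbf R_T\ge cF_r(\Theta^\star)T-C.$$

Algorithm 1 satisfies

$$\mathbb E\mathbf R_T\le CF_r(\Theta^\star)T+C\sqrt T.$$

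Projecting $\Theta^\star$ onto $\mathcal V$ shows that $F_r\le C\delta^2$ on $\mathcal C(\rho,\delta)$ whenever $\rho\le r$. Thus $\sqrt T+\delta^2T$ is attainable for every basis, with no excitation assumption.

### 3.1 When the quadratic coefficient is necessary

The next result places no bound on the radius.

**Theorem 2.** Let $A^0$ be invertible and $0<\rho\le r_0$. For all sufficiently small $\delta$ and all $T$,

$$\sup_{\mathcal C(\rho,\delta)}\mathbb E\mathbf R_T\ge c\delta^2T-C$$

holds

- **(a)** for every lagged frozen policy, if $d<mn$;
- **(b)** for every frozen policy, if $d<m$.

**(c)** Consider any policy, frozen or not, of the form $u_t=\pi_t(x_t,\zeta_t)+\sigma_tg_t$. Suppose the maps $\pi_t$ are deterministic, and the memory $\zeta_t$ is set before $x_t$ is observed and takes at most $2^M$ values. Then the same bound holds with $\delta^2$ replaced by $4^{-M/(mn)}\delta^2$.

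Part (a) confirms the view of Lee et al. (2024a) for weights refitted once per epoch, when $d<mn$. By (c), regret $O(\sqrt T)$ at a fixed $\delta>0$ requires $\frac{mn}4\log_2T-O(1)$ bits of memory.

### 3.2 Certainty equivalent control with state-dependent weights

**Theorem 3.** Let $\kappa=(d-m+5)/2$.

- **(a)** If $d\ge m+n-1$, then for almost every instance, $\mathfrak R_T(\delta)\le C\sqrt T$ locally.
- **(b)** If $m\le d\le m+n-2$, then for almost every instance, $\mathfrak R_T(\delta)\le C\sqrt T+C\delta^\kappa T$ locally.
- **(c)** If $m\le d\le m+n-2$, then $\mathfrak R_T(\delta)\ge c\delta^\kappa T-C$ locally on a nonempty open set of instances. If also $d(d+3)/2\le n$, this holds for almost every instance.

Each weight beyond the first $m-1$ gains half a power of $\delta$. Part (c) and Theorem 2(b) show that neither the exponent in (b) nor the threshold in (a) can be improved.

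The $\sqrt T$ term is also needed when $\delta\ge T^{-1/4}$ and $A^0$ is invertible. On a full ball of small radius $s$ around such a system, the minimax regret over all policies is at least $c\min\{s^2T,\sqrt T\}-C$ for large $T$ (Liu, 2026, Proposition 1 and Corollary 2). The class $\mathcal C(\rho,\delta)$ contains such a ball with $s=c\delta$.

### 3.3 The smallest useful bases

A well-chosen basis can be much smaller than Theorem 3(a) requires, and it keeps working under small perturbations.

**Theorem 4.** If $3(m-1)+2\lceil\sqrt n\rceil\le d\le n(n+m)$, then $\mathfrak R_T(\delta)\le C\sqrt T$ locally on a nonempty open set of instances.

Let $d_\star$ be the least $d$ for which $\mathfrak R_T(\delta)=o(T)$ locally on a set of instances of positive measure. Theorems 2–4 give

$$\max\{m,\ \sqrt{2n}-\tfrac32\}\ \le\ d_\star\ \le\ 3m+2\sqrt n.$$

The construction for Theorem 4 uses the curvature of the Riccati map, and may move the model by order $\sqrt\rho$ to correct an error of size $\rho$. One can demand smaller moves. Call an instance *proportionally correctable* if, for some $L$ and all small $\rho$, a frozen policy of radius $L\rho$ has regret $o(T)$ on every system within distance $\rho$ of $\Theta^0$.

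Write $K'$ and $K''$ for the first two derivatives of $K$, evaluated at $\Theta^0$ unless another point is shown. Define the bilinear maps

$$\beta_\Theta(x,y)=\big(y^\top K'(\Theta)[V_i]\,x\big)_{i=1}^d,\qquad\beta=\beta_{\Theta^0}.$$

A bilinear map is *nonsingular* if it has no zero on $\Sigma$.

**Theorem 5.** An instance with invertible $A^0$ is proportionally correctable if and only if $\beta$ is nonsingular. The least $d$ for which such an instance exists equals the least $d$ admitting a nonsingular bilinear map $\mathbb R^n\times\mathbb R^m\to\mathbb R^d$.

This number equals $m+n-1$ whenever $\binom{m+n-2}{m-1}$ is odd (Hopf, 1941; Stiefel, 1941). For $m=n$, it equals $n$ exactly when $n\in\{1,2,4,8\}$ (Bott and Milnor, 1958; Kervaire, 1958).

### 3.4 Proof sketch

Regret is comparable to the total squared input error, and the noise spreads the state over all directions. This gives Theorem 1 (Appendix A). Theorem 2 follows because a lower-dimensional algebraic set, or a small finite set, cannot approximate a whole ball (Appendix B).

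For the remaining results, fix a state direction $x$ and consider the map $\Theta\mapsto K(\Theta)x$ on $\mathcal V$. It can absorb an error $\delta$ unless its $m\times d$ Jacobian has a singular value of order $\sqrt\delta$ or less. Rank loss has codimension $d-m+1$. The bad directions therefore have measure at most of order $\delta^{(d-m+1)/2}$, and each costs at most order $\delta^2$ (Appendix C). Where the map folds back on itself, this loss does occur (Appendix D).

## 4 Example

Take $n=m=d=2$ and $Q=I$, and identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal V$ consist of the systems in which $A$ and $B$ multiply by $a=\theta_1$ and $b=\theta_1+i\theta_2$. The nominal weights are $(1,0)$.

The Riccati solution is a scalar $p$ depending on $a$ and $|b|$, and the gain multiplies by $-\bar b\,ap/(1+|b|^2p)$. When $\theta_2=0$ the gain is $-k$, where $k\in(0,1)$ solves $k/(1-k^2)=\theta_1^2$. At the nominal point its $\theta_1$-derivative is real and nonzero, and its $\theta_2$-derivative is $ik$. Hence $\beta$ is nonsingular.

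Now let $A^\star=\operatorname{diag}(1+\epsilon,1-\epsilon)$ and $B^\star=I$, with $\epsilon$ small. The optimal gain is diagonal, with entries differing by order $\epsilon$. It is therefore at distance of order $\epsilon$ or more from every complex multiplication. By (6) below, every lagged frozen policy has regret at least $c\epsilon^2T-C$.

A state-dependent policy can instead pick the weights whose gain is the complex quotient $(K^\star x_t)/x_t$, which reproduces the optimal input exactly. Algorithm 1 learns to do this with regret $O(\sqrt T)$.

## 5 Conclusion

A frozen basis does not by itself force linear regret. In the local setting studied here, lagged weights need at least $mn$ basis matrices to avoid it. State-dependent weights need $m+n-1$ for almost every instance, and order $m+\sqrt n$ for the best open families.

Several questions remain. Our constants are not explicit in the dimensions. The lower bound in Theorem 3(c) concerns policies of small radius. The open sets that we construct have nominal models of small norm. In the range where both Theorem 3(c) and Theorem 4 apply, we have not evaluated $F_r$ for every instance.

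## Appendix A. Proof of Theorem 1

Constants in this appendix are uniform over $r\le r_0$ and $\|\Theta^\star-\Theta^0\|_F\le r_0$. We may assume that $T\ge2$ and that the expected cost is finite. Define

$$\mathcal E_T=\sum_{t=1}^T\mathbb E\|u_t-K^\star x_t\|^2.$$

For $t\ge2$, write $x_t=\mu_t+w_{t-1}$, where $\mu_t=A^\star x_{t-1}+B^\star u_{t-1}$.

**Lemma 6.** Every policy satisfies $c\mathcal E_T-C\le\mathbb E\mathbf R_T\le C\mathcal E_T$.

*Proof.* Let $P=P(\Theta^\star)$, $\Psi=I+B^{\star\top}PB^\star$, $a_t=\mathbb E\mathbf R_t$ and $p_t=\mathbb E\,x_t^\top Px_t$. Completing the square gives

$$a_t+p_{t+1}=\sum_{j\le t}\mathbb E\|\Psi^{1/2}(u_j-K^\star x_j)\|^2\ge0.$$

This proves the upper bound. The dynamics give

$$p_{t+1}\le C_1(1+\mathbb Ec_t)=b+C_1(a_t-a_{t-1}),\qquad b=C_1(1+\operatorname{tr}P).$$

Hence $(1+C_1)a_t\ge C_1a_{t-1}-b$. Since $a_0=0$, induction yields $a_t\ge-b$. Therefore $\mathcal E_T\le a_T+p_{T+1}\le(1+C_1)(a_T+b)$. ∎

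### A.1 Lower bound

If $\mathcal E_T>T$, then Lemma 6 gives the lower bounds of Theorems 1 and 2, because their coefficients are bounded.

Otherwise the expected cost is at most $CT$, so $\sum_{t=2}^T\mathbb E\|\mu_t\|^2\le CT$. By Markov's inequality there is a constant $L$ such that $\mathbb P(\|\mu_t\|\le L)\ge\frac12$ for at least three quarters of the times $2\le t\le T$. Call these times *good*.

On the event $\|\mu_t\|\le L$, the conditional density of $x_t$ given the past is bounded below on $\mathbb B$. Thus, for good $t$ and measurable $\psi\ge0$,

$$\mathbb E\psi(x_t)\ge c\int_{\mathbb B}\psi(x)\,dx. \tag{3}$$

Since $g_t$ is fresh and centered, a frozen policy of radius $r$ has $\mathbb E\|u_t-K^\star x_t\|^2\ge\mathbb E\Delta(x_t)^2$. Apply (3), sum over the good times, and use Lemma 6.

### A.2 Estimation error

Under Algorithm 1, (2) gives

$$|x_{t+1}|\le\gamma|x_t|+C(\|w_t\|+\|g_t\|).$$

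So every moment of $x_t$ and $\mu_t$ is bounded uniformly in $t$. Moreover, summing over the epoch $\tau\le t<2\tau$,

$$\sum\|x_t\|^2\le C\|x_\tau\|^2+C\sum(\|w_t\|^2+\|g_t\|^2). \tag{4}$$

Fix $k\ge2$, and split $G=\tau^{-1}\sum z_t\phi_t^\top$ into state and input blocks. We have three estimates.

- Since $x_tx_t^\top\succeq w_{t-1}w_{t-1}^\top+\mu_tw_{t-1}^\top+w_{t-1}\mu_t^\top$, we have $G_{11}\succeq I+Z$, where $Z$ is a martingale average with $\mathbb E\|Z\|_F^2\le C/\tau$.
- Both $G_{12}$ and $G_{22}-I$ are sums of martingale differences. Their mean squares are at most $C/(\sigma^2\tau)=C\tau^{-1/2}$.
- By (4) and the Markov and Chebyshev inequalities, $\|G_{21}\|\le C$ except with probability $C/\tau$.

Except with probability $C\tau^{-1/2}$, therefore, $G$ is a sufficiently small perturbation of a block lower triangular matrix with diagonal blocks $G_{11}\succeq I/2$ and $I$ and a bounded off-diagonal block. On that event, $\|G^{-1}\|\le C$.

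The true system is feasible in Step 2, so

$$\|(\tilde\Theta_{k+1}-\Theta^\star)G\|_F\le2\Big\|\tau^{-1}\sum w_t\phi_t^\top\Big\|_F.$$

The right side has mean square at most $C\tau^{-1/2}$, and the estimation error never exceeds $2r_0$. Consequently, for all $k$,

$$\mathbb E\|\tilde\Theta_k-\Theta^\star\|_F^2\le C2^{-k/2}. \tag{5}$$

### A.3 Upper bound

The choice in Step 1 ensures that

$$\|u_t-K^\star x_t\|\le\Delta(x_t)+2\|K(\tilde\Theta_k)-K^\star\|\,\|x_t\|+\sigma\|g_t\|.$$

The estimate $\tilde\Theta_k$ is bounded and independent of the noise in epoch $k$, and $K$ is Lipschitz on the $r_0$-ball. By (4) and (5), the last two terms contribute at most $C\sqrt\tau$ to $\mathcal E_T$ during that epoch.

For the first term, $\Delta$ is homogeneous of degree one. Polar coordinates give

$$\mathbb E[\Delta(x_t)^2\mid\mu_t]\le CF_r\int_0^\infty s^{n+1}e^{-(s-\|\mu_t\|)^2/2}\,ds\le CF_r(1+\|\mu_t\|)^{n+1}.$$

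Summing yields $\mathcal E_T\le CF_rT+C\sqrt T$, and Lemma 6 finishes the proof. ∎

## Appendix B. Proof of Theorem 2

We use some standard properties of the gain map. It is analytic on $\mathcal S$ by the implicit function theorem. It is semialgebraic, because $P$ is the unique positive definite solution of the Riccati equation. The set $\mathcal S$ is star-shaped about zero, and hence connected. Near zero,

$$K(\Theta)=-B^\top QA+O(\|\Theta\|^4).$$

**Lemma 7.** If $A^0$ is invertible, then $K'$ maps $\mathbb R^{n\times(n+m)}$ onto $\mathbb R^{m\times n}$. Hence, for small $s$, every gain within distance $s$ of $K^0$ is optimal for some system within distance $Cs$ of $\Theta^0$.

*Proof.* We use the perturbation of Simchowitz and Foster (2020). Along $h=[-HK^0\ \ H]$, the derivative of $P$ vanishes. Differentiating $K+B^\top P(A+BK)=0$ gives

$$K'[h]=-(I+B^{0\top}PB^0)^{-1}H^\top P(A^0+B^0K^0).$$

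The matrix $A^0+B^0K^0=(I+B^0B^{0\top}P)^{-1}A^0$ is invertible, so $K'$ is onto. The inverse function theorem gives the second claim. ∎

For small $\delta$ we may thus take $s=c\delta$ and realize every gain $K^\star=K^0+sE$ with $\|E\|_F\le1$ inside $\mathcal C(\rho,\delta)$. Let $E$ be uniform on this unit ball.

**Lemma 8.** Let $Z$ have a density supported in the unit ball of $\mathbb R^q$. For each $\ell$ there is $c>0$ such that

$$\mathbb E\operatorname{dist}(z_0+sZ,\{p=0\})^2\ge cs^2$$

for all $z_0$, all $s>0$ and all nonzero polynomials $p$ of degree at most $\ell$.

*Proof.* Translation and scaling reduce to $z_0=0$ and $s=1$. On the unit ball,

$$\operatorname{dist}(z,\{p=0\})\ge|p(z)|/\|p\|_{C^1},$$

where the $C^1$ norm is taken on the ball of radius two. The norms $\|p\|_{C^1}$ and $(\mathbb Ep(Z)^2)^{1/2}$ are equivalent on polynomials of degree at most $\ell$. ∎

**Part (a).** The semialgebraic set $K(\mathcal V\cap\mathcal S)$ has dimension at most $d<mn$, so a nonzero polynomial vanishes on it. By Lemma 8, some admissible $K^\star$ lies at distance at least $cs$ from it. Whenever $t\ge2$ and $\Theta_t$ is chosen before $x_t$ is observed,

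$$\mathbb E\|u_t-K^\star x_t\|^2\ge\mathbb E\|K(\Theta_t)-K^\star\|_F^2, \tag{6}$$

because $x_t$ has conditional covariance $I$. Sum over these times and apply Lemma 6.

**Part (b).** The set $\{(x,K(\Theta)x):x\in\mathbb R^n,\ \Theta\in\mathcal V\cap\mathcal S\}$ has dimension at most $n+d<n+m$. So a nonzero polynomial $p(x,u)$ vanishes on it, and $p(x,\cdot)$ is nonzero for almost every $x$. Put

$$\psi(x)=\inf_{\Theta\in\mathcal V\cap\mathcal S}\|(K(\Theta)-K^\star)x\|^2.$$

The law of $Ex/\|x\|$ has a density and does not depend on $x$. Lemma 8 therefore gives $\mathbb E_E\,\psi(x)\ge cs^2\|x\|^2$ for almost every $x$. Hence some $K^\star$ has $\int_{\mathbb B}\psi\ge cs^2$. Conclude by (3) and Lemma 6.

**Part (c).** Projecting $\pi_t(\cdot,\zeta)$ onto the linear maps in $L^2(\mathbb B)$ gives a matrix $K_{t,\zeta}$ with

$$\int_{\mathbb B}\|\pi_t(x,\zeta)-K^\star x\|^2dx\ge c\|K_{t,\zeta}-K^\star\|_F^2.$$

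If $\pi_t(\cdot,\zeta)$ is not square integrable, any matrix will do.

By comparing volumes, for each $t$ the gain $K^\star$ is at distance at least $s\,2^{-(M+2)/(mn)}$ from all the $K_{t,\zeta}$ with probability at least $3/4$. So some $K^\star$ has this property at three quarters of the times $2\le t\le T$. At least half of those $T-1$ times then have this property and are also good.

The density bound behind (3) holds conditionally on $\zeta_t$. Each such time therefore contributes at least $c\,4^{-M/(mn)}s^2$ to $\mathcal E_T$. Lemma 6 finishes the proof. ∎

## Appendix C. Upper Bounds on the Linear Term

Let $\|\Theta^\star-\Theta^0\|_F\le\rho\le r$, and let $\bar\Theta\in\mathcal M_\rho$ be the projection of $\Theta^\star$ onto $\mathcal V$. Put $e=\|K(\bar\Theta)-K^\star\|$. Then $\Delta(x)\le e\|x\|$ and $e\le C\rho$. On $\mathcal C(\rho,\delta)$ we also have $e\le C\delta$.

**Lemma 9.** Let $\lambda>0$ satisfy $\rho+\sqrt{e/\lambda}<r$, and let $x$ be a unit vector with $\Delta(x)>0$. Then there are a unit vector $y$ and a model $\Theta\in\mathcal M_r$ with $\|\Theta-\bar\Theta\|_F\le\sqrt{e/\lambda}$ such that:

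1. $\|\beta_\Theta(x,y)\|\le C\sqrt{\lambda e}$;
2. $y^\top K''(\Theta)[h,h]x\le2\lambda\|h\|_F^2$ for every $h\in\mathcal V$ with $K'(\Theta)[h]x\in\mathbb Ry$.

*Proof.* Minimize

$$\|(K^\star-K(\Theta))x\|+\lambda\|\Theta-\bar\Theta\|_F^2$$

over $\mathcal M_r$. The minimum is at most $e$. A minimizer $\Theta$ thus satisfies the distance bound and is an interior point.

The residual $v=(K^\star-K(\Theta))x$ is nonzero, so the objective is smooth there. Set $y=v/\|v\|$. The first and second order conditions in a direction $h\in\mathcal V$ are

$$y^\top K'(\Theta)[h]x=2\lambda\langle\Theta-\bar\Theta,h\rangle,$$

$$\frac{\|(I-yy^\top)K'(\Theta)[h]x\|^2}{\|v\|}-y^\top K''(\Theta)[h,h]x+2\lambda\|h\|_F^2\ge0.$$

These give the two claims. ∎

**Lemma 10.** Let $K_i=K'(V_1)[V_i]$. Under the map $(V_i)\mapsto(K_i)$, preimages of null sets are null. In particular, for almost every instance, zero is a regular value of $\beta$ on $\Sigma$.

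*Proof.* The map is analytic on the connected set of tuples with $V_1\in\mathcal S$, and its Jacobian is block triangular. Take $V_1=[\epsilon I\ \ 0]$ with $\epsilon>0$ small. The diagonal blocks for $i\ge2$ are onto by Lemma 7. The first is onto because

$$K'(\Theta)[\Theta]=-2B^\top QA+O(\|\Theta\|^4).$$

By analyticity the map is a submersion outside a null set. This proves the first claim.

For fixed $(x,y)\in\Sigma$, the linear map $(K_i)\mapsto(y^\top K_ix)_i$ is onto. The parametric form of Sard's theorem shows that zero is a regular value for almost every $(K_i)$. ∎

### C.1 Proof of Theorem 3(a) and (b)

Assume that zero is a regular value of $\beta$, and apply Lemma 9 with $\lambda=1$ and $\rho$ small. Since $\beta_\Theta$ is Lipschitz in $\Theta$, every unit $x$ with $\Delta(x)>0$ admits a unit $y$ with

$$\|\beta_{\bar\Theta}(x,y)\|\le\eta:=C\sqrt e. \tag{7}$$

If $d\ge m+n-1>\dim\Sigma$, regularity means that $\beta$ has no zero on $\Sigma$. Then (7) is impossible for small $\rho$, and $F_r=0$.

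Now let $m\le d\le m+n-2$. Near each zero of $\beta$, the components of $\beta_\Theta$ extend to a chart of $\Sigma$ with Jacobian bounded below, uniformly for $\Theta$ near $\Theta^0$. Finitely many such charts cover the zeros, and $\|\beta_\Theta\|$ is bounded below outside them. For small $\rho$ it follows that

$$\operatorname{vol}\{(x,y)\in\Sigma:\|\beta_{\bar\Theta}(x,y)\|\le t\}\le Ct^d\qquad\text{for all }t>0.$$

If $x$ satisfies (7), then $\|\beta_{\bar\Theta}(x,y')\|\le C\eta$ for all $y'$ in a spherical cap of volume at least $c\eta^{m-1}$. By Fubini's theorem, such $x$ have spherical measure at most $C\eta^{d-m+1}$. Therefore

$$F_r\le Ce^{2+(d-m+1)/2}\le C\delta^\kappa.$$

Theorem 1 gives both regret bounds. ∎

### C.2 Proof of Theorem 4

Suppose first that $d\ge m+n-1$. Instances with nonsingular $\beta$ form an open set, which is nonempty by Lemma 10. Section C.1 applies to all of them.

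Otherwise put

$$\ell=\lceil\sqrt n\rceil,\qquad p=2m-2+\ell,\qquad q=m-1+\ell.$$

Then $p+q\le d\le m+n-2$, so $p\le n$. Regard $\mathbb R^p$ as a coordinate subspace of $\mathbb R^n$.

The $p\times p$ matrices of rank at most $p-\ell$ form an algebraic cone of codimension $\ell^2\ge n$. A generic linear map $X:\mathbb R^n\to\mathbb R^{p\times p}$ therefore satisfies

$$\operatorname{rank}X(x)\ge p-\ell+1=2m-1\qquad(x\ne0).$$

Let $Y(y)\in\mathbb R^{p\times q}$ represent multiplication by the polynomial with coefficient vector $y\in\mathbb R^m$, acting on polynomials of degree less than $q$. It has rank $q$ for $y\ne0$. Sylvester's inequality gives

$$\operatorname{rank}\big(Y(y)^\top X(x)\big)\ge q+2m-1-p=m\qquad\text{on }\Sigma.$$

For $\alpha\in\mathbb R^p$ and $\alpha'\in\mathbb R^q$, define matrices by

$$A(\alpha)x=X(x)\alpha,\qquad B(\alpha')y=Q^{-1}Y(y)\alpha'.$$

Let $\mathcal V_0$ be a $d$-dimensional space containing all $[A(\alpha)\ B(\alpha')]$. On these systems, the quadratic part of $y^\top K(\Theta)x$ at zero is $-\alpha'^\top Y(y)^\top X(x)\alpha$. This form has at least $m$ positive eigenvalues.

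By compactness of $\Sigma$, there is $\lambda>0$ with the following property. For all $\mathcal V$ near $\mathcal V_0$, all $\Theta$ near zero and all $(x,y)\in\Sigma$, some $m$-dimensional subspace of $\mathcal V$ satisfies

$$y^\top K''(\Theta)[h,h]x\ge3\lambda\|h\|_F^2.$$

That subspace contains some $h\ne0$ with $K'(\Theta)[h]x\in\mathbb Ry$, since this imposes only $m-1$ linear conditions. So the second conclusion of Lemma 9 cannot hold.

It follows that $F_r=0$ locally for every instance with $\mathcal V$ near $\mathcal V_0$ and $\Theta^0$ near zero. These instances form a nonempty open set, and Theorem 1 applies. ∎

### C.3 Proof of Theorem 5

By Theorem 1, proportional correctability means that for some $L$ and all small $\rho$, the function $F_{L\rho}$ vanishes on the $\rho$-ball around $\Theta^0$.

Suppose $\beta(x,y)=0$ at a point of $\Sigma$. Then $y^\top(K(\Theta)-K^0)x\le CL^2\rho^2$ on $\mathcal M_{L\rho}$. By Lemma 7, the $\rho$-ball contains a system with $K^\star=K^0+c\rho\,yx^\top$. For small $\rho$ this system has $\Delta(x)>0$. Since $\Delta$ is continuous, $F_{L\rho}>0$.

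Suppose instead that $\beta$ is nonsingular. Then $\|\beta_\Theta\|\ge c_0>0$ on $\Sigma$ for $\Theta$ near $\Theta^0$. Take $\lambda=\lambda_0/\rho$ in Lemma 9. For a small constant $\lambda_0$, the first conclusion of that lemma contradicts this lower bound. Its radius hypothesis holds with $r=L\rho$ once $L>1+\sqrt{C/\lambda_0}$. Thus $F_{L\rho}=0$ for small $\rho$.

It remains to realize a nonsingular map $(y^\top H_ix)_{i\le d}$ with minimal $d$. Minimality makes the $H_i$ linearly independent. Take

$$V_1=\epsilon\,[\,I\ \ -\tfrac12Q^{-1}H_1^\top\,],\qquad\text{so that}\qquad K'(V_1)[V_1]=\epsilon^2\big(H_1+O(\epsilon^2)\big).$$

By Lemma 7, choose $V_i$ with $K'(V_1)[V_i]=H_i$ for $i\ge2$. Linear independence and nonsingularity survive rescaling and small perturbations. For small $\epsilon$ this is the required instance. ∎

## Appendix D. Proof of Theorem 3(c)

Put $\nu=d-m+1$, so that $\kappa=2+\nu/2$. For $x\in\mathbb R^n$, define $J_x:\mathcal V\to\mathbb R^m$ by $J_xh=K'[h]x$. Call $(x_0,y_0)\in\Sigma$ a *fold* if, with $N=\ker J_{x_0}$:

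- **(F1)** the range of $J_{x_0}$ is $y_0^\perp$, so that $\dim N=\nu$;
- **(F2)** the map $h\mapsto y_0^\top K'[h]$ is injective on $N$;
- **(F3)** $y_0^\top K''[h,h]x_0<0$ for all nonzero $h\in N$.

### D.1 A fold forces a linear term

**Lemma 11.** Having a fold is an open condition on the instance. If there is a fold and $A^0$ is invertible, then $\sup_{\mathcal C(\rho,\delta)}F_r\ge c\delta^\kappa$ locally.

*Proof.* Let $N'$ be the orthogonal complement of $N$ in $\mathcal V$. By (F1), for $x\in\mathbb R^n$ near $x_0$ there is a unique $y(x)\in y_0+y_0^\perp$ orthogonal to $J_xN'$, and it depends smoothly on $x$. Let $\chi(x)$ be the restriction of the functional $y(x)^\top J_x$ to $N$.

We have $\chi(x_0)=0$. Since $J_{x_0}N=0$, the derivative of $\chi$ at $x_0$ is

$$\dot x\longmapsto\big(h\mapsto y_0^\top K'[h]\dot x\big),$$

which is onto by (F2).

By the implicit function theorem, this zero of $\chi$ persists under small changes of the instance. At the new zero the Jacobian still has rank $m-1$, and its kernel is close to $N$. So (F1)–(F3) persist after normalizing $x$ and $y$, which proves openness.

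Surjectivity also shows that, for any small fixed neighborhood $U$ of $x_0$ and all small $\eta$, the set

$$U_\eta=\{x\in U:\|\chi(x)\|\le\eta\}$$

has volume at least $c\eta^\nu$.

By (F3), the form $\frac12y_0^\top K''[h,h]x_0-L\|J_{x_0}h\|^2$ is negative definite on $\mathcal V$ for some large $L$. Put $f_x(h)=(K(\Theta^0+h)-K^0)x$. If $U$ and $r$ are small, Taylor's theorem gives, for $x\in U_\eta$ and $h\in\mathcal V$ with $\|h\|_F\le r$,

$$y(x)^\top f_x(h)-L\|f_x(h)\|^2\le\eta\|h\|_F-c\|h\|_F^2\le C_2\eta^2. \tag{8}$$

By Lemma 7, choose a system in $\mathcal C(\rho,\delta)$ with $K^\star=K^0+s\,y_0x_0^\top$ and $s=c\delta$. For small $U$ and $x\in U$, the vector $v=(K^\star-K^0)x$ satisfies

$$y(x)^\top v\ge s/2,\qquad\|v\|\le2s,\qquad\|y(x)\|\le2.$$

If $\|f_x(h)-v\|\le s/8$, the left side of (8) is at least $s/4-9Ls^2\ge s/8$ for small $s$. This contradicts (8) when $\eta^2=s/(16C_2)$.

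Hence $\Delta\ge s/8$ on a bounded set of volume at least $cs^{\nu/2}$. Homogeneity gives $F_r\ge cs^{2+\nu/2}$. ∎

### D.2 Existence of folds

**Lemma 12.** Let $n\ge d(d+3)/2$, with $m$ arbitrary, and let $y_0$ be the first coordinate vector of $\mathbb R^m$. For almost every instance, the linear map

$$x\longmapsto\big(y_0^\top K'[\cdot]x,\ \ y_0^\top K''[\cdot,\cdot]x\big)$$

is onto the space of pairs consisting of a linear form and a quadratic form on $\mathcal V$.

*Proof.* The minors of this map are analytic in $(V_i)$, so one example suffices. A change of state coordinates reduces to $Q=I$.

Label $d(d+3)/2$ distinct coordinate vectors of $\mathbb R^n$ as

$$f_p\ \ (p=1,2),\qquad f_{p,i}\ \ (p=1,2;\ 2\le i\le d),\qquad f'_{ij}\ \ (2\le i\le j\le d).$$

Fix $0<a_1<a_2<1$. Define $\sum_i\theta_iV_i=[A\ B]$ by

$$Af_p=a_p\theta_1f_p,\qquad Af_{p,i}=\theta_if_p,\qquad Af'_{ij}=\theta_jf_{1,i},\qquad B=\epsilon\theta_1(f_1+f_2)y_0^\top,$$

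with $A$ zero on the remaining coordinates. The nominal weights are $(1,0,\dots,0)$, and $A$ is stable near them.

As $\epsilon\to0$, the row $-y_0^\top K/\epsilon$ converges, together with its derivatives in $\theta$, to

$$\theta_1(f_1+f_2)^\top\sum_{l\ge0}(A^\top)^lA^{l+1}.$$

Let $\varphi_p=\theta_1/(1-a_p^2\theta_1^2)$. The entries of this row at $f_p$, $f_{p,i}$ and $f'_{ij}$ are, respectively,

$$a_p\theta_1\varphi_p,\qquad\theta_i\varphi_p,\qquad a_1\theta_1\varphi_1\theta_i\theta_j.$$

At $\theta_1=1$,

$$\frac{(\theta_1\varphi_p)''}{(\theta_1\varphi_p)'}=1+\frac{4a_p^2}{1-a_p^2},\qquad\frac{\varphi_p'}{\varphi_p}=1+\frac{2a_p^2}{1-a_p^2}.$$

Both ratios differ between $p=1$ and $p=2$. Put $t=\theta_1-1$, and take second-order Taylor polynomials modulo constants. The three groups of entries then span $\{t,t^2\}$, $\{\theta_i,t\theta_i\}$ and $\{\theta_i\theta_j\}$, respectively. These are all the monomials of degree one or two. So the map is onto for small $\epsilon\ne0$. ∎

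**Almost every instance, when $m\le d$ and $d(d+3)/2\le n$.** Take $y_0$ as in Lemma 12, and let $\mathcal X=\{x:\beta(x,y_0)=0\}$. By that lemma, $y_0^\top K''[\cdot,\cdot]x$ is negative definite on $\mathcal V$ for all $x$ in a nonempty relatively open subset of $\mathcal X$. The lemma also makes $h\mapsto y_0^\top K'[h]$ injective on $\mathcal V$.

The nonzero space $\mathcal X$ depends only on the first rows of the $K_i$. For almost every choice of the other rows, some $x\in\mathcal X$ has $\operatorname{rank}J_x=m-1$, and then so does a dense set of $x\in\mathcal X$. By Lemma 10 this holds for almost every instance.

Choose $x_0$ in both sets and normalize it. Then $(x_0,y_0)$ is a fold. Also, $A^0$ is invertible for almost every instance.

**One instance, whenever $m\le d\le m+n-2$.** Here $1\le\nu\le n-1$, so $n\ge2$. We first work with single-input systems $[A\ b]$.

For a unit vector $x$, the quadratic form $-b^\top QAx$ has $n$ negative eigenvalues. By compactness, the Hessian of $\Theta\mapsto K(\Theta)x$ has at least $n$ negative eigenvalues for all unit $x$ and all $\Theta$ in a neighborhood of zero.

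In that neighborhood, choose $\Theta^0$ with invertible $A^0$ for which the conclusion of Lemma 12 holds with $d=1$. This provides a unit vector $x_0$ with

$$K'[\Theta^0]\ne0,\qquad K'[\Theta^0]x_0=0,\qquad K''[\Theta^0,\Theta^0]x_0<0.$$

On the hyperplane $W=\{h:K'[h]x_0=0\}$, the form $K''[h,h]x_0$ has at least $n-1\ge\nu$ negative eigenvalues. So $V_1=\Theta^0$ extends to a basis $V_1,\dots,V_\nu$ of a negative definite subspace of $W$.

By Lemma 7, $K'$ maps $W$ onto the $(n-1)$-dimensional space of rows that annihilate $x_0$. A small perturbation of $V_2,\dots,V_\nu$ within $W$ therefore makes the rows $K'[V_i]$ independent and preserves definiteness.

Now append $m-1$ zero input columns to these matrices, which appends zero rows to their gains. Let $\mathsf e_1,\dots,\mathsf e_m$ be the coordinate vectors of $\mathbb R^m$. By Lemma 7, adjoin $m-1$ further basis matrices whose images under $K'$ are $\mathsf e_ix_0^\top$ for $2\le i\le m$.

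The resulting $d$ matrices are independent. The map $J_{x_0}$ has range $\mathsf e_1^\perp$ and kernel $\operatorname{span}(V_1,\dots,V_\nu)$. Thus $(x_0,\mathsf e_1)$ is a fold, and by Lemma 11 all nearby instances have one too.

In both cases, Lemma 11 and Theorem 1 give $\mathfrak R_T(\delta)\ge c\delta^\kappa T-C$ locally. ∎
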